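\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\tr}{{\rm tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mD}{\mathbf D}
\newcommand{\mI}{\mathbf I}
\newcommand{\mR}{\mathbf R}
\newcommand{\mU}{\mathbf U}
\newcommand{\mW}{\mathbf W}
\newcommand{\toD}{\xrightarrow{\mathcal D}}
\newcommand{\tom}{\xrightarrow{\mathfrak m}}

\title[A Short Proof for Girko's Block-Matrix]{A Short Proof of the Limit Theorem for Girko's Block-Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Oraby \cite{Oraby} computed the moments of the Hermitian random
block-matrix $\mI_k\otimes\mA_n+\mW_k\otimes\mB_n$ and identified its
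limiting spectral distribution as a mixture. We give a shorter proof
that uses no moment of the block-matrix. It assumes that, almost
surely, the spectral measures of $\mW_k$ converge weakly, and that for
each real $t$ those of $\mA_n+t\mB_n$ converge in moments to a compactly
supported law, all limits being non-random.
\end{abstract}

\maketitle

\section{Introduction and main result}

Girko's block-matrix is the $k\times k$ array of $n\times n$ blocks
$\mI_k\otimes\mA_n+\mW_k\otimes\mB_n$. Girko \cite{Girko2000} described
its spectrum through his canonical equations, for non-random $\mA_n$ and
$\mB_n$ and a symmetric matrix $\mW_k$ of random signs. Oraby
\cite{Oraby} allowed all three matrices to be random, assumed
convergence of moments, and found an integral formula for the limit.

This note proves Oraby's theorem, under weaker hypotheses, by splitting
the block-matrix into a direct sum. After that, one limit is the
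definition of weak convergence and the other is bounded convergence.
The whole proof is in Section \ref{proof}. Section \ref{appl} contains
consequences and an extension, on which the proof does not depend.

For a Hermitian matrix $\mA$ with eigenvalues
$\lambda_1,\dots,\lambda_n$, let
$\mu_{\mA}=\frac1n\sum_i\delta_{\lambda_i}$. The normalized trace is
$\tr_n$, the identity matrix is $\mI_n$, and
$\mA\otimes\mB=(a_{ij}\mB)$ is the Kronecker product. The arrow $\toD$
stands for weak convergence of probability measures on $\R$, and $\tom$
for convergence of all their moments. We use the classical moment
convergence theorem \cite[Theorems 30.1 and 30.2]{Bill} in the form
\begin{equation}\label{M}
\text{if $\mu_j\tom\mu$ and $\mu$ has compact support, then $\mu_j\toD\mu$.}
\end{equation}

\begin{thm}\label{main}
Let $\mA_n$, $\mB_n$, $\mW_n$, $n\ge1$, be $n\times n$ Hermitian random
matrices on one probability space, not necessarily independent, and put
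$\bB_{n,k}=\mI_k\otimes\mA_n+\mW_k\otimes\mB_n$. Suppose that there are
non-random probability measures $\mu_\omega$ and $\psi(t;\cdot)$,
$t\in\R$, such that
\begin{enumerate}
\item[(i)] $\mu_{\mW_k}\toD\mu_\omega$ almost surely as $k\to\infty$;
\item[(ii)] for each $t$, the measure $\psi(t;\cdot)$ has compact
support and $\mu_{\mA_n+t\mB_n}\tom\psi(t;\cdot)$ almost surely as
$n\to\infty$. The exceptional event may depend on $t$.
\end{enumerate}
Then
\begin{equation*}
\nu(dx)=\int_\R\psi(t;dx)\,\mu_\omega(dt)
\end{equation*}
is a well-defined probability measure. Almost surely, the following weak
limits, inner and outer, all exist and satisfy
\begin{equation}\label{iter}
\lim_{n\to\infty}\lim_{k\to\infty}\mu_{\bB_{n,k}}
=\lim_{k\to\infty}\lim_{n\to\infty}\mu_{\bB_{n,k}}=\nu .
\end{equation}
\end{thm}

\begin{rem}\label{orig}
In \cite[Theorem 1]{Oraby} the conclusion is the same. In place of (i),
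it is assumed there that $\mu_\omega$ has compact support and
$\mu_{\mW_k}\tom\mu_\omega$ almost surely, which implies (i) by
\eqref{M}. In addition to (ii), it is assumed that the supports of
$\psi(t;\cdot)$ are bounded locally uniformly in $t$. Thus Theorem
\ref{main} contains Oraby's theorem.
\end{rem}

The only earlier proof known to us is Oraby's. It expands $\bB_{n,k}^m$
and $(\mA_n+t\mB_n)^m$ in noncommutative monomials and compares the
expansions. It then treats the two orders of limits separately, using a
quoted lemma on convergent sequences of polynomials. Finally, it needs a
bound on the support of the mixture, and an argument with analytic
characteristic functions and Fourier inversion for measurability. Here
these steps are replaced by one change of basis and one continuity
statement, Lemma \ref{cont}. This is also why the hypotheses can be
weakened. Under (i) and (ii) the moments of $\bB_{n,k}$ may diverge, as
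they do for $\mA_n=0$, $\mB_n=\mI_n$ and
$\mW_k={\rm diag}(k,0,\dots,0)$.

We keep from \cite{Oraby} the observation that the moments of
$\mA_n+t\mB_n$ are polynomials in $t$. The moment form of identity
\eqref{mix} below also appears there, and Lagrange's formula, which we
use directly, is the usual way to prove the lemma quoted there. The
change of basis is classical (see Williamson \cite{Will}), and Oraby
uses one of the same kind for circulant block-matrices in
\cite[Proposition 1]{Oraby2}. Passing to the limit in a mixture is
standard as well (see Teicher \cite{Teicher}).

\section{Proof of Theorem \ref{main}}\label{proof}

Give $\Nb=\{1,2,\dots\}\cup\{\infty\}$ its usual compact metrizable
topology. Write $\psi_n(t;\cdot)=\mu_{\mA_n+t\mB_n}$ and
$\mu_k=\mu_{\mW_k}$ for finite $n$ and $k$, and set $\psi_\infty=\psi$
and $\mu_\infty=\mu_\omega$.

\begin{lem}\label{cont}
Under {\rm(ii)}, the map $(n,t)\mapsto\psi_n(t;\cdot)$ is almost surely
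weakly continuous on $\Nb\times\R$.
\end{lem}

\begin{proof}
Fix $m\ge1$ and let $M_n(t)$ be the $m$th moment of $\psi_n(t;\cdot)$.
For finite $n$, $M_n(t)=\tr_n((\mA_n+t\mB_n)^m)$ is a polynomial in $t$
of degree at most $m$, so
\begin{equation}\label{lagr}
M_n(t)=\sum_{j=0}^m M_n(j)\,\ell_j(t),\qquad
\ell_j(t)=\prod_{0\le i\le m,\ i\ne j}\frac{t-i}{j-i}.
\end{equation}
For $n=\infty$ this is an identity between non-random numbers. It
follows by letting $n\to\infty$ at any one outcome where the convergence
in (ii) holds at $t,0,1,\dots,m$.

Almost surely, the convergence in (ii) holds at all integers. On that
event the right side of \eqref{lagr} is continuous in
$(n,t)\in\Nb\times\R$, for every $m$. Each $\psi_n(t;\cdot)$ has compact
support, so \eqref{M} gives weak continuity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Fix an outcome at which (i) and the conclusion of Lemma \ref{cont} hold.
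Weakly continuous families are measurable (Remark \ref{meas}), so we may
define probability measures
\[
\nu_{n,k}(dx)=\int_\R\psi_n(t;dx)\,\mu_k(dt),\qquad n,k\in\Nb .
\]
In particular $\nu_{\infty,\infty}=\nu$. For finite $n$ and $k$, choose
a unitary $\mU$ with $\mU^*\mW_k\mU={\rm diag}(w_1,\dots,w_k)$. Then
\begin{equation}\label{mix}
(\mU\otimes\mI_n)^*\,\bB_{n,k}\,(\mU\otimes\mI_n)
=\bigoplus_{i=1}^k(\mA_n+w_i\mB_n),
\quad\text{so}\quad \mu_{\bB_{n,k}}=\nu_{n,k}.
\end{equation}

Let $f$ be bounded and continuous, and put
$F_n(t)=\int f(x)\,\psi_n(t;dx)$, so that
\[
\int f\,d\nu_{n,k}=\int F_n\,d\mu_k .
\]
We have $|F_n|\le\sup|f|$. By Lemma \ref{cont}, every $F_n$, $n\in\Nb$,
is continuous, and $F_n\to F_\infty$ pointwise. Hence
\begin{align*}
\nu_{n,k}&\toD\nu_{n,\infty}\ \text{ as $k\to\infty$, for each $n\in\Nb$,}
&&\text{by (i);}\\
\nu_{n,k}&\toD\nu_{\infty,k}\ \text{ as $n\to\infty$, for each $k\in\Nb$,}
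&&\text{by bounded convergence.}
\end{align*}
Applying these two lines in either order gives \eqref{iter}.
\end{proof}

\begin{rem}\label{meas}
The measurability used above is the usual one. The indicator of an open
set $E\subset\R$ is an increasing limit of bounded continuous functions.
Thus $t\mapsto\psi_n(t;E)$ is a pointwise limit of continuous functions,
and so is Borel. The $\pi$--$\lambda$ theorem extends this to all Borel
sets $E$.
\end{rem}

\section{Applications}\label{appl}

We retain the notation of Section \ref{proof}.

\subsection{Simultaneous limits}
The two indices may also grow together, at arbitrary rates.

\begin{prop}\label{joint}
Under {\rm(i)} and {\rm(ii)}, almost surely $\mu_{\bB_{n,k}}\toD\nu$ as
$\min(n,k)\to\infty$.
\end{prop}

\begin{proof}
For $T>0$ and all $k$,
\[
\Bigl|\int (F_n-F_\infty)\,d\mu_k\Bigr|
\le\sup_{[-T,T]}|F_n-F_\infty|
+2\sup|f|\;\sup_{j}\mu_j(\R\setminus[-T,T]).
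\]
The last term is small for large $T$, since $\{\mu_j\}$ is tight by (i).
For fixed $T$ the first term tends to $0$ as $n\to\infty$, since
$F_n(t)$ is continuous on the compact space $\Nb\times[-T,T]$. Finally,
$\int F_\infty\,d\mu_k\to\int f\,d\nu$ by (i).
\end{proof}

Under Oraby's hypotheses, recalled in Remark \ref{orig}, the moments
converge too. Indeed, \eqref{lagr} and \eqref{mix} give
\[
\tr_{nk}(\bB_{n,k}^m)=\sum_{j=0}^m M_n(j)\int\ell_j\,d\mu_k .
\]
Each factor depends on one index only and converges almost surely. The
limit, iterated or simultaneous, is therefore
$\int M_\infty\,d\mu_\omega=\int x^m\,\nu(dx)$.

\subsection{Blocks without moment assumptions}
Hypothesis (ii) entered only through Lemma \ref{cont}. A longer proof of
that lemma removes moments and compact supports altogether. It uses the
familiar device of discarding a subspace of small dimension, as in the
rank inequalities of \cite{Bai}.

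\begin{prop}\label{weak}
Theorem \ref{main} and Proposition \ref{joint} remain true if {\rm(ii)}
is replaced by
\begin{enumerate}
\item[(ii$'$)] for each $t\in\R$, almost surely
$\mu_{\mA_n+t\mB_n}\toD\psi(t;\cdot)$, where $\psi(t;\cdot)$ is a
non-random probability measure.
\end{enumerate}
\end{prop}

\begin{proof}
We prove the conclusion of Lemma \ref{cont} under (ii$'$). Probability
measures converge weakly to a given probability measure if and only if
their Cauchy transforms converge to its Cauchy transform throughout the
upper half-plane \cite[Theorem 2.4.4]{AGZ}. So fix $z$ with
$\eta=\Im z>0$, and put $G_n(t)=\int(z-x)^{-1}\psi_n(t;dx)$. Let
$\Omega_0$ be the event, of probability one, on which the convergence in
(ii$'$) holds at all rational $t$. It suffices to show that $G_n(t)$ is
continuous on $\Nb\times\R$ at every outcome in $\Omega_0$.

Fix such an outcome and $\varepsilon>0$. By tightness at $t=0$ and
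$t=1$, there is $K$ such that, for all finite $n$, each of $\mA_n$ and
$\mA_n+\mB_n$ has at most $\varepsilon n$ eigenvalues outside $[-K,K]$.
Their spectral subspaces for $[-K,K]$ meet in a subspace $V$ of
codimension at most $2\varepsilon n$, on which
$\|\mB_nv\|\le2K\|v\|$. The resolvent $\mR(t)=(z-\mA_n-t\mB_n)^{-1}$ has
norm at most $1/\eta$. Hence
\[
\mD=\mR(t)-\mR(s)=(t-s)\,\mR(t)\,\mB_n\,\mR(s)
\]
has norm at most $2/\eta$, and its restriction to $\mR(s)^{-1}V$ has
norm at most $2K|t-s|/\eta^2$. Computing $\tr_n(\mD)$ in an orthonormal
basis that extends one of $\mR(s)^{-1}V$, we obtain
\begin{equation}\label{equi}
|G_n(t)-G_n(s)|\le\frac{2K|t-s|}{\eta^2}+\frac{4\varepsilon}{\eta},
\qquad n<\infty .
\end{equation}
Thus $\{G_n\}_{n<\infty}$ is equicontinuous at each outcome in
$\Omega_0$.

Given $t_j\to t$, choose an outcome in $\Omega_0$ at which the
convergence in (ii$'$) also holds at $t$ and at every $t_j$. In
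\eqref{equi} take $s=t_j$, and let $n\to\infty$, then $j\to\infty$, then
$\varepsilon\to0$. This shows that the non-random function $G_\infty$ is
continuous. At every outcome in $\Omega_0$, the equicontinuous functions
$G_n$ converge to the continuous function $G_\infty$ on the rationals,
hence locally uniformly on $\R$. This is the required continuity.
\end{proof}

\subsection{Limits in one index}
The proof of Theorem \ref{main} identifies the inner limits in
\eqref{iter} as
\[
\nu_{\infty,k}=\frac1k\sum_{i=1}^k\psi(w_i;\cdot),
\qquad
\nu_{n,\infty}=\int_\R\mu_{\mA_n+t\mB_n}\,\mu_\omega(dt).
\]
The second needs only (i), because for a fixed finite $n$ continuity in
$t$ follows from \eqref{lagr} and \eqref{M} alone.

For example, let $\mA_n$ and $\mB_n$ commute, with eigenvalues
$\alpha_j$ and $\beta_j$ on a common eigenbasis. Then
$\mu_{\mA_n+t\mB_n}=\frac1n\sum_j\delta_{\alpha_j+t\beta_j}$. If (i)
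holds with $\mu_\omega$ the standard semicircle law, then
$\nu_{n,\infty}$ is the average of the $n$ semicircle laws with means
$\alpha_j$ and variances $\beta_j^2$ (point masses when $\beta_j=0$).
This is Girko's SS-law \cite[Theorem 4]{Girko2000}, in the form given in
\cite[Proposition 4]{Oraby}.

\end{document}
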